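# Detectability limits of scaling laws with unknown size–deviation coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolution limit for a scaling exponent is computed from the dynamics of system sizes and of deviations from the scaling law, assuming that the two are unrelated. Here we ask how much resolution the two dynamics guarantee on their own. For jointly Gaussian sizes and deviations with known covariances and unknown cross-covariance, we find the minimax probability of confusing two exponents exactly, for every number of systems and every record length. A truncated least-squares fit attains it. At the usual confidence level, infinitely many systems improve the resolution of one system by at most a factor of 2.1. We also find the exact error exponent when the cross-correlations are bounded, and the error probability within a factor of two when the two Gaussian processes are coupled arbitrarily. For power law spectra, in the limit of long records and then close exponents, the fraction of the error exponent that survives an unknown Gaussian coupling depends only on the gap $d$ between the Hurst exponents. It is $(2d/\pi)\sin(\pi/2d)$ for $d>1/2$ and zero otherwise.

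---

Theories of organisms and cities are tested through the exponent $\beta$ of a law $Y=CN^\beta$ relating output to size [1,2]. For cities, fits across systems and fits over time often disagree [3]. Kirkley [4] recently determined how finely a panel can resolve $\beta$. His limit combines a description of the sizes with a description of the deviations from the law, each summarized by a Hurst exponent. The two are joined by assuming that sizes are strictly exogenous, and he names feedback as a direction for future work. But the assumption can also fail through a hidden driver of both growth and productivity, or through one city's deviation affecting another city's growth. This raises a question that does not depend on the mechanism: how much of the resolution comes from the two dynamics, and how much from the assumption that joins them?

Some resolution is known to survive. In fractional cointegration, narrow-band least squares is consistent under endogeneity when the regressor has longer memory than the error [5]. Weighted narrow-band fits have been studied [6], and a memory gap of $1/2$ separates weak from strong cointegration [7]. There are also numerical power bounds for tests based on a fixed set of low frequencies [8], and results showing that long time spans suppress endogeneity bias in panels [9]. For spatial fields, Datta and Stein [10] characterize consistent estimability and Huang [11] obtains minimax rates, both assuming that confounding fades at fine scales. Kiviet [12] bases inference on a bound for the regressor–error correlation, and Armstrong and Kolesár [13] derive asymptotically near-optimal weights for slightly invalid moment conditions. To our knowledge, the best achievable error probability with a free cross-covariance has not been found.

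Here we compute it exactly for Gaussian panels with known marginal covariances. The answer shows that a narrow-band fit with an explicit cutoff is minimax in finite samples, and that the resolution has a floor which no number of systems can lower. We then treat couplings of bounded strength and arbitrary nonlinear couplings. For power law spectra, we obtain the share of the evidence that survives as an explicit function of the two Hurst exponents. Proofs are in the Supplemental Material (SM).

*Model.—*Following Ref. [4], systems $i=1,\dots,m$ observed at times $t=1,\dots,T$ have log outputs and log sizes related by

$$y_{it}=c_i+\beta x_{it}+\xi_{it}.\tag{1}$$

The prefactors $c_i$ and the initial sizes are unrestricted and may depend on everything else. The first observation of a system can then take any value under any exponent, so the data reduce to the $n=T-1$ increments. From now on $\mathbf x_i,\mathbf y_i,\boldsymbol\xi_i\in\mathbb R^n$ denote increments, with common trends removed.

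We assume that the $\mathbf x_i$ are independent $\mathcal N(0,K)$ and that the $\boldsymbol\xi_i$ are independent $\mathcal N(0,\Gamma)$, with known $K\ne0$ and $\Gamma\succ0$. A *coupling* is any joint law of all sizes and all deviations with these two marginals. It may link different times and different systems, and need not be causal.

Let $\mathcal C_{\rm all}$ be the set of all couplings. For $0\le\rho\le1$, let $\mathcal C_\rho$ contain the jointly Gaussian couplings in which no linear combination of size increments has correlation above $\rho$ with any linear combination of deviation increments. Thus $\mathcal C_0$ is the exogenous model, and $\mathcal C_1$ contains every jointly Gaussian coupling.

A test, possibly randomized, must choose between the exponents $\bar\beta\pm\delta\beta/2$. Its worst-case error is its largest error probability over both exponents and all couplings in the class. We write $\varepsilon_\rho$ and $\varepsilon_{\rm all}$ for the infimum of this quantity over all tests.

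*The resolution limit.—*Define modes by $K\mathbf v_k=\lambda_k\Gamma\mathbf v_k$, with $\mathbf v_k^\top\Gamma\mathbf v_l=\delta_{kl}$ and $\lambda_1\ge\dots\ge\lambda_n$. Let $X_{ik}=\mathbf v_k^\top\mathbf x_i$ and $Y_{ik}=\mathbf v_k^\top\mathbf y_i$, and set

$$a_k=\tfrac12\,\delta\beta\sqrt{\lambda_k}.\tag{2}$$

Kirkley's limit is $2/\sqrt{\mathcal S}$, where $\mathcal S=\sum_{ik}X_{ik}^2$ has mean $m\sum_k\lambda_k$. Given the sizes, it is the separation at which the exogenous error equals $\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

Our main result is that, for every $m$, $T$, $K$, $\Gamma$ and $\delta\beta>0$,

$$\boxed{\;\varepsilon_1=\frac1\pi\int_0^{\pi/2}\prod_{k:\,a_k>1}\left(1+\frac{a_k^2-1}{\sin^2\theta}\right)^{-m/2}d\theta.\;}\tag{3}$$

The exogenous error $\varepsilon_0$ is the same integral with $a_k^2$ in place of $a_k^2-1$ and the product taken over all modes. An unknown coupling therefore removes exactly one unit of signal-to-noise ratio from each mode, and erases the modes that have less.

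If $a_1\le1$, then $\varepsilon_1=1/2$ and no test beats a coin toss in the worst case. Otherwise Eq. (3) is attained by choosing the exponent nearer to

$$\hat\beta=\frac{\sum_i\sum_{k:\,a_k>1}X_{ik}Y_{ik}}{\sum_i\sum_{k:\,a_k>1}X_{ik}^2},\tag{4}$$

which is the generalized least-squares (GLS) fit truncated at $\lambda_k=4/\delta\beta^2$. The interval $\hat\beta\pm\delta\beta/2$ covers $\beta$ with probability at least $1-2\varepsilon_1$ throughout $\mathcal C_1$. This guarantee persists if $\Gamma$ is only an upper bound on the true deviation covariance and $K$ only a lower bound on the true size covariance.

Let $\delta\beta_{\min}$ be the smallest separation with $\varepsilon_1\le\alpha$, where $0<\alpha<1/2$. Then for every $m$,

$$\delta\beta_*\le\delta\beta_{\min}\le\frac{\delta\beta_*}{\sin\pi\alpha},\qquad \delta\beta_*=\frac2{\sqrt{\lambda_1}},\tag{5}$$

and $\delta\beta_{\min}\to\delta\beta_*$ as $m\to\infty$ (SM Sec. A). We call $\delta\beta_*$ the *resolution floor*. At $\alpha=\Phi(-1)$ the two bounds differ by a factor of $2.09$, so enlarging a corpus from one system to infinitely many can at best roughly halve the limit. Since $\lambda_1\le\sum_k\lambda_k$, the floor is never below the exogenous limit of a single system carrying the mean information.

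*Weaker and stronger couplings.—*For couplings of bounded strength, define

$$b_\rho(a)=\begin{cases}0,&a\le\rho,\\ (a-\rho)^2/(1-\rho^2),&\rho<a<1/\rho,\\ a^2-1,&a\ge1/\rho,\end{cases}\tag{6}$$

and let $\psi_\rho=\tfrac12\ln(1+b_\rho)$. For every $\rho\in[0,1]$ and every panel size (SM Sec. B),

$$\Phi\big(-\sqrt{2m\mathcal E_\rho}\,\big)\le\varepsilon_\rho\le e^{-m\mathcal E_\rho},\qquad \mathcal E_\rho=\sum_k\psi_\rho(a_k).\tag{7}$$

Hence $\mathcal E_\rho$ is the exact error exponent per system, and the floor is $\rho\,\delta\beta_*$. At $\rho=1$ the exponent is $\sum_{a_k>1}\ln a_k$. This is the rate–distortion function [14] of the whitened sizes at water level $4/\delta\beta^2$.

For arbitrary couplings, suppose $a_1>1$. Let $\mu$ be the product of $m$ copies of the density $\prod_{a_k>1}\mathcal N(0,a_k^2)$, and let $\nu$ be the standard normal density of the same dimension. Then (SM Sec. C)

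$$\tfrac12\Omega\le\varepsilon_{\rm all}\le\Omega,\qquad\Omega=\int\min(\mu,\nu).\tag{8}$$

The exact error exponent per system is

$$\mathcal E_{\rm all}=\max_{0\le s\le1}\sum_k\chi_s(a_k),\qquad \chi_s(a)=\tfrac12\ln\frac{1-s+sa^2}{a^{2s}}\quad(a>1),\tag{9}$$

with $\chi_s(a)=0$ for $a\le1$. It is positive exactly when $\delta\beta>\delta\beta_*$. Nonlinear coupling thus slows the accumulation of evidence but leaves the floor unchanged.

*A transition in the Hurst gap.—*Now suppose that both increment processes are stationary, with spectral densities that are continuous and positive on $0<|\omega|\le\pi$ and satisfy

$$f_x(\omega)\sim C_x|\omega|^{1-2H_x},\qquad f_\xi(\omega)\sim C_\xi|\omega|^{1-2H_\xi}\qquad(\omega\to0).\tag{10}$$

Here $C_x,C_\xi>0$ and $H_x,H_\xi\in[-\tfrac12,1)$. This includes fractional Brownian motion. In this spectral convention, a process that is itself stationary with short memory has $H=-\tfrac12$, whereas Ref. [4] assigns it $H=0$.

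With $d=H_x-H_\xi$, the floor obeys (SM Sec. D)

$$\delta\beta_*\asymp T^{-\max(d,0)},\tag{11}$$

where $\asymp$ means equality up to factors bounded independently of $T$. Long records remove the floor only when the sizes are more persistent than the deviations.

For each class of couplings, at fixed $m$ and $\delta\beta$, the evidence per observation

$$e=\lim_{T\to\infty}\frac{-\ln\varepsilon}{mT}$$

exists. For $d>0$ and $\delta\beta\to0$,

$$e_1\sim\frac d\pi\left(\frac{C_x\,\delta\beta^2}{4C_\xi}\right)^{1/(2d)}.\tag{12}$$

The share of the exogenous evidence that survives is

$$\boxed{\;\lim_{\delta\beta\to0}\frac{e_1}{e_0}=\begin{cases}\dfrac{2d}\pi\sin\dfrac\pi{2d},&d>\tfrac12,\\[2mm]0,&d\le\tfrac12.\end{cases}\;}\tag{13}$$

It does not depend on the amplitudes or on the short-time dynamics. For example, Gibrat growth with short-memory stationary deviations has $d=1$. The share is then $2/\pi$, so in this limit a record $\pi/2$ times longer replaces the exogeneity assumption.

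The location of the transition does not depend on the class. For $d\le1/2$, the share $e_\rho/e_0$ tends to zero for every fixed $\rho>0$, however small. For $d>1/2$, even arbitrary couplings leave the positive share

$$\lim_{\delta\beta\to0}\frac{e_{\rm all}}{e_0}=\frac{2\kappa(d)}\pi\sin\frac\pi{2d},\qquad\kappa(d)=\max_{0\le s\le1}\int_0^1\chi_s(v^{-d})\,dv,\tag{14}$$

which is about $0.23$ at $d=1$.

*Cities.—*As an illustration we take the published calibration of the US metropolitan income panel [4] at face value, with $m=381$ and $T=51$ (SM Sec. E). The exogenous limit at the mean information is $0.021$, while the floor is $0.63$.

Competing theories differ by about $\delta\beta=0.05$. By Eq. (7), allowing correlations of $\rho=0.03$ already pushes the error above $\Phi(-1)$ at this separation. At $\rho=0.08$, no number of cities can beat a coin toss in the worst case. The fitted exponents $H_x=0.88$ and $H_\xi=0.47$ give $d=0.41$, which would place these cities on the side of the transition where the surviving share vanishes.

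*Conclusion.—*For Gaussian panels, we have separated the resolution supplied by the dynamics of sizes and deviations from the resolution supplied by exogeneity. The $m^{-1/2}$ gain from a large corpus belongs to the assumption. The evidence from a long record survives up to an explicit constant when the Hurst gap exceeds $1/2$. These are worst-case statements for given marginal laws, and knowledge of the coupling mechanism can improve on them. Heavy-tailed growth is a natural next case.

---

# Supplemental Material

## A. Derivation of the exact resolution limit

### 1. Reduction to modes

Write $X_{ik}=\sqrt{\lambda_k}\,u_{ik}$ and $\zeta_{ik}=\mathbf v_k^\top\boldsymbol\xi_i$. When $\lambda_k=0$, let $u_{ik}$ be an auxiliary independent standard normal. Each of the stacked vectors $u$ and $\zeta$ is standard normal.

Under $\beta=\bar\beta\pm\delta\beta/2$, the data are equivalent to $u$ together with

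$$z_{ik}=Y_{ik}-\bar\beta X_{ik}=\pm a_ku_{ik}+\zeta_{ik}.\tag{A1}$$

We write $A$ for the diagonal matrix with entry $a_k$ at coordinate $(i,k)$.

### 2. A least favorable pair of couplings

We use the method of least favorable pairs [15], which Ref. [16] applies to error exponents for uncertain Gaussian spectra. Put $r_k=\min(\rho,a_k,1/a_k)$. Under $\beta=\bar\beta\pm\delta\beta/2$, take

$$\zeta_{ik}=\mp r_ku_{ik}+\sqrt{1-r_k^2}\;w_{ik},\tag{A2}$$

with $w$ standard normal and independent of $u$. Both couplings lie in $\mathcal C_\rho$. For $\rho=1$ and $a_k>1$, this is the Gaussian test channel of rate–distortion theory [14].

Equation (A1) becomes

$$z_{ik}=\pm(a_k-r_k)u_{ik}+\sqrt{1-r_k^2}\;w_{ik}.$$

If $a_k\le\rho$, then $r_k=a_k$, so the mode has the same law under both exponents. It is independent of the other modes and can be discarded. If $a_k>\rho$, then $r_k<1$ and $(a_k-r_k)^2/(1-r_k^2)=b_\rho(a_k)$.

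Given $u$, the two hypotheses are therefore Gaussian with a common covariance and opposite means. Each mean has Mahalanobis length $Z$, where

$$Z^2=\sum_{ik}b_\rho(a_k)\,u_{ik}^2.$$

The law of $u$ is the same under both. By the Neyman–Pearson lemma, the average of the two error probabilities of any test is at least $\langle\Phi(-Z)\rangle$.

Craig's formula [17] states that $\Phi(-Z)=\pi^{-1}\int_0^{\pi/2}e^{-Z^2/(2\sin^2\theta)}d\theta$ for $Z\ge0$. Averaging over $u$ gives

$$\varepsilon_\rho\ge\langle\Phi(-Z)\rangle=\frac1\pi\int_0^{\pi/2}\prod_k\left(1+\frac{b_\rho(a_k)}{\sin^2\theta}\right)^{-m/2}d\theta.\tag{A3}$$

For $\rho=0$ there is only one coupling, and the likelihood ratio test has equal errors, so equality holds. For $\rho=1$, this is the lower bound in Eq. (3).

### 3. Attainment by the truncated GLS fit

Let $\rho=1$. If $a_1\le1$, a coin toss attains Eq. (A3). Otherwise, restrict $u$, $\zeta$ and $A$ to the coordinates with $a_k>1$, so that $Z^2=|Au|^2-|u|^2$.

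Take any coupling in $\mathcal C_1$ and let $R=\langle\zeta u^\top\rangle$, which need not be diagonal or symmetric. Given the restricted vector $u$, the restricted vector $\zeta$ is $\mathcal N(Ru,I-RR^\top)$. The estimator (4) satisfies

$$\hat\beta-\beta=\frac{\delta\beta}2\,\frac{u^\top A\zeta}{|Au|^2}.$$

Hence $\hat\beta-\beta\ge\delta\beta/2$ exactly when $W=u^\top A\zeta-|Au|^2\ge0$.

Put $q=R^\top Au$. Given $u$, the variable $W$ is normal with mean $-M$ and variance $V$, where

$$M=|Au|^2-u^\top q,\qquad V=|Au|^2-|q|^2.$$

In the combination $2M-V$, the unknown coupling enters only through a square:

$$2M-V=|Au|^2-|u|^2+|u-q|^2\ge Z^2.\tag{A4}$$

It follows that $M\ge(Z^2+V)/2\ge Z\sqrt V$, and so

$$\Pr(W\ge0\mid u)=\Phi(-M/\sqrt V)\le\Phi(-Z).$$

If $V=0$ the probability is zero, because $M\ge Z^2/2>0$ almost surely.

Averaging over $u$ gives $\Pr(\hat\beta-\beta\ge\delta\beta/2)\le\langle\Phi(-Z)\rangle$ for every $\beta$. Replacing $\zeta$ by $-\zeta$ gives the same bound for the other tail. This matches Eq. (A3), proving Eq. (3) and the coverage statement.

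Now suppose that $\Gamma$ and $K$ are only upper and lower bounds in the positive semidefinite order. On the retained coordinates, write $(\delta\beta/2)X=\tilde Au$ with $u$ standard normal, $\tilde A$ symmetric and $\tilde A^2\succeq A^2$. Repeat the argument with $\tilde A$ in place of $A$. Since $\mathrm{Cov}(\zeta)\preceq I$, we have $V\le|\tilde Au|^2-|q|^2$. Hence $2M-V\ge|\tilde Au|^2-|u|^2\ge Z^2$, and the same bound follows.

### 4. The resolution floor

For $\delta\beta\le\delta\beta_*$ we have $a_1\le1$ and $\varepsilon_1=1/2$. For $a_1>1$, keep a single term of $Z^2$. With $u,w$ independent scalar standard normals, this gives

$$\varepsilon_1\le\Pr\Big(w\ge\sqrt{a_1^2-1}\,|u|\Big)=\frac1\pi\arcsin\frac1{a_1},$$

because the event is a wedge of half-angle $\arcsin(1/a_1)$ in the plane. The right side is at most $\alpha$ when $a_1\ge1/\sin\pi\alpha$. Since $a_1=\delta\beta/\delta\beta_*$, this proves Eq. (5).

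Finally, Eq. (3) gives $\varepsilon_1\le a_1^{-m}$ for $a_1>1$. Hence $\delta\beta_{\min}\to\delta\beta_*$ as $m\to\infty$.

## B. Couplings of bounded strength

### 1. Lower bound

Bernoulli's inequality gives $1+b/\sin^2\theta\le(1+b)^{1/\sin^2\theta}$ for $b\ge0$. Inserting this in Eq. (A3) and using Craig's formula again,

$$\varepsilon_\rho\ge\frac1\pi\int_0^{\pi/2}e^{-m\mathcal E_\rho/\sin^2\theta}\,d\theta=\Phi\big(-\sqrt{2m\mathcal E_\rho}\,\big).$$

### 2. Attainment

We bound an exponential moment of the test statistic uniformly over the class, as in Ref. [18]. If $a_1\le\rho$, the upper bound in Eq. (7) is trivial. Otherwise, restrict to the coordinates with $a_k>\rho$, and let $L$ be diagonal with entries $\ell_k=(a_k-r_k)/(1-r_k^2)$. There are two cases:

- If $a_k\ge1/\rho$, then $\ell_k=a_k$ and $\rho\ell_k\ge1$.
- If $\rho<a_k<1/\rho$, then $1-\rho\ell_k=(1-\rho a_k)/(1-\rho^2)>0$ and $a_k-\ell_k=\rho(1-\rho\ell_k)\ge0$.

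In both cases $0<\ell_k\le a_k$, and direct substitution gives

$$2\ell_ka_k-\ell_k^2+(1-\rho\ell_k)_+^2=1+b_\rho(a_k),\tag{B1}$$

where $(\cdot)_+$ is the positive part.

Fit $\beta$ by least squares with weight $\ell_k/a_k$ on mode $k$. Then $\hat\beta-\beta\ge\delta\beta/2$ exactly when $W=u^\top L(\zeta-Au)\ge0$. For a coupling in $\mathcal C_\rho$, the matrix $R=\langle\zeta u^\top\rangle$ has operator norm at most $\rho$, and

$$\ln\langle e^W\mid u\rangle=u^\top LRu-u^\top LAu+\tfrac12u^\top L(I-RR^\top)Lu.$$

Integrating over $u$ gives

$$\langle e^W\rangle=\det(D+BB^\top)^{-1/2},\qquad D=2LA-L^2\succ0,\quad B=I-LR.\tag{B2}$$

We need a lower bound on this determinant for all admissible $R$. Index the coordinates by $j$. Since $D$ is diagonal, expansion in principal minors gives

$$\det(D+BB^\top)=\sum_J\det\big[(BB^\top)_{JJ}\big]\prod_{j\notin J}D_{jj}\ge\sum_J(\det B_{JJ})^2\prod_{j\notin J}D_{jj}.\tag{B3}$$

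The sum runs over all subsets $J$, and the inequality uses $(BB^\top)_{JJ}\succeq B_{JJ}B_{JJ}^\top$.

Consider a subset $J$ on which every $\rho\ell_j<1$. Then $B_{JJ}=I-G$ with $G=L_{JJ}R_{JJ}$. The ordered singular values of $G$ are at most the ordered numbers $\rho\ell_j$, $j\in J$, so $\|G\|<1$.

Weyl's majorant theorem [19] bounds the sum of the $p$th powers of the eigenvalue moduli of a matrix by the same sum for its singular values. Therefore

$$\ln\det(I-G)=-\sum_{p\ge1}\frac{\operatorname{tr}G^p}p\ge-\sum_{p\ge1}\sum_{j\in J}\frac{(\rho\ell_j)^p}p=\sum_{j\in J}\ln(1-\rho\ell_j).$$

Dropping all other subsets from Eq. (B3) and using Eq. (B1),

$$\det(D+BB^\top)\ge\prod_j\big[D_{jj}+(1-\rho\ell_j)_+^2\big]=e^{2m\mathcal E_\rho}.$$

Thus $\Pr(W\ge0)\le\langle e^W\rangle\le e^{-m\mathcal E_\rho}$. The other tail follows by replacing $\zeta$ with $-\zeta$. This proves Eq. (7).

## C. Arbitrary couplings

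### 1. Lower bound

On the coordinates with $a_k>1$, the vector $U=Au$ has density $\mu$ and $\zeta$ has density $\nu$. Choose a maximal coupling $(U,U')$ of $\mu$ and $\nu$, so that $\Pr(U=U')=\Omega$. Under $\beta=\bar\beta\pm\delta\beta/2$, set $\zeta=\mp U'$. On the remaining coordinates, independently, use Eq. (A2) with $r_k=a_k$.

Both constructions have the required marginals and can be built on one probability space. The sizes are then identical, and so are the outputs on the remaining coordinates. On the retained coordinates $z=\pm(U-U')$. The two datasets therefore coincide with probability $\Omega$, so the two error probabilities of any test sum to at least $\Omega$.

### 2. Attainment

On the retained coordinates, define $\|v\|_*^2=\sum_{ik}(1-a_k^{-2})v_{ik}^2$. The log-likelihood ratio is

$$\Lambda(v)=\ln\frac{\mu(v)}{\nu(v)}=\tfrac12\|v\|_*^2-\ln\det A.$$

Hence $\mu>\nu$ exactly where $\|v\|_*>\tau$, with $\tau^2=2\ln\det A$.

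Fit $\beta$ by least squares in this norm. The Cauchy–Schwarz inequality gives

$$|\hat\beta-\beta|\le\frac{\delta\beta}2\,\frac{\|\zeta\|_*}{\|U\|_*}.$$

An error of $\delta\beta/2$ or more therefore requires $\|U\|_*\le\tau$ or $\|\zeta\|_*>\tau$. Under any coupling, this has probability at most

$$\int_{\mu\le\nu}\mu+\int_{\mu>\nu}\nu=\Omega.$$

This proves Eq. (8).

### 3. The error exponent

We use the standard Chernoff tilting argument [14], with a remainder that is explicit in $n$. A Gaussian integral gives

$$\int\mu^{1-s}\nu^s=\exp\Big[-m\sum_k\chi_s(a_k)\Big].$$

The sum is strictly concave in $s$ and vanishes at $s=0$ and $s=1$. Fix its interior maximizer $s$, and let $p_s\propto\mu^{1-s}\nu^s$ be the tilted density. Pointwise,

$$\mu^{1-s}\nu^se^{-|\Lambda|}\le\min(\mu,\nu)\le\mu^{1-s}\nu^s.$$

By Jensen's inequality, $0\le-\ln\Omega-m\mathcal E_{\rm all}\le\langle|\Lambda|\rangle_{p_s}$.

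For the retained modes, put $\eta_k=\ln a_k^2$ and $h_k=[s+1/(a_k^2-1)]^{-1}$. Under $p_s$, the variable $\Lambda$ has mean $\frac m2\sum_k(h_k-\eta_k)$ and variance $\frac m2\sum_kh_k^2$. The mean vanishes by the first-order condition for $s$, so $h_j\le\eta_j$ for some $j$.

This last inequality says that $s\ge F(\eta_j)$, where $F(\eta)=1/\eta-1/(e^\eta-1)$. The function $F$ is decreasing because $2\sinh(\eta/2)>\eta$. Hence $s\ge F(\eta_1)$, which gives $h_k\le h_1\le\eta_1$ for all $k$. Bounding $\langle|\Lambda|\rangle_{p_s}$ by the standard deviation, we obtain

$$0\le-\ln\Omega-m\mathcal E_{\rm all}\le\sqrt{2mn}\,\ln a_1.\tag{C1}$$

Dividing by $m$ and letting $m\to\infty$ proves Eq. (9).

## D. Dynamical regimes

### 1. Scaling of the floor

We normalize spectra by $K_{tt'}=(2\pi)^{-1}\int_{-\pi}^\pi f_x(\omega)e^{\mathrm i(t-t')\omega}d\omega$, and likewise for $\Gamma$. Bounds of the following kind are familiar in long-memory theory [20]. We give a proof that covers our whole range of exponents.

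Let $\gamma=1-2H_\xi$ and $\gamma'=1-2H_x=\gamma-2d$, both in $(-1,2]$. For $p(\omega)=\sum_{j=0}^{n-1}p_je^{\mathrm ij\omega}$, put

$$I_\gamma(p)=\int_{-\pi}^\pi|p(\omega)|^2|\omega|^\gamma\,d\omega.$$

The Rayleigh principle and Eq. (10) give $\lambda_1\asymp\sup_pI_{\gamma'}(p)/I_\gamma(p)$. If $d\le0$, this ratio is bounded, while $\lambda_1\ge K_{11}/\Gamma_{11}$. Hence $\lambda_1\asymp1$.

Now let $d>0$. For the lower bound, take

$$p(\omega)=\Big(\sum_{0\le j<\lceil n/2\rceil}e^{\mathrm ij\omega}\Big)^2.$$

Then $|p|\asymp n^2$ for $|\omega|\le1/n$, and $|p|\le\min(n^2,\pi^2/\omega^2)$ everywhere. So $I_\gamma(p)\asymp n^{3-\gamma}$, and likewise for $\gamma'$. The ratio is of order $n^{2d}$.

For the upper bound, take any $p$. The region $|\omega|>1/n$ contributes at most $n^{2d}I_\gamma(p)$ to $I_{\gamma'}(p)$. For $|\theta|\le1/n$, orthogonality gives

$$p(\theta)=\frac1{2\pi}\int_{-\pi}^\pi p(\omega)Q_\theta(\omega)\,d\omega,\qquad Q_\theta(\omega)=(1-e^{-\mathrm in\omega})\sum_{j=0}^{n-1}e^{\mathrm ij(\theta-\omega)}.$$

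We have $|Q_\theta|\le n^2|\omega|$ everywhere, and $|Q_\theta|\le4\pi/|\omega|$ for $2/n\le|\omega|\le\pi$. Since $-1<\gamma<3$, it follows that $\int|Q_\theta|^2|\omega|^{-\gamma}d\omega=O(n^{1+\gamma})$.

The Cauchy–Schwarz inequality then gives $|p(\theta)|^2\le O(n^{1+\gamma})I_\gamma(p)$. Integrating against $|\theta|^{\gamma'}$ over $|\theta|\le1/n$ contributes $O(n^{2d})I_\gamma(p)$. Thus $\lambda_1\asymp n^{2d}$, which proves Eq. (11).

### 2. Evidence per observation

We use two forms of Szegő's theorem for the $n\times n$ Toeplitz matrices of a real integrable symbol $f$, with $\omega$ uniform on $[-\pi,\pi]$:

- The empirical eigenvalue distribution converges weakly to the law of $f(\omega)$ [21].
- If $f\ge0$ and $\ln f$ is integrable, then $n^{-1}\ln\det$ converges to the mean of $\ln f(\omega)$ [22].

By Sylvester's law of inertia, the number of $\lambda_k$ above $\lambda$ equals the number of positive eigenvalues of $K-\lambda\Gamma$. This matrix has symbol $f_x-\lambda f_\xi$, whose zero set is null for all but countably many $\lambda$. The first statement therefore shows that the empirical distribution of the $a_k$ converges weakly to the law of

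$$a(\omega)=\tfrac12\,\delta\beta\sqrt{f_x(\omega)/f_\xi(\omega)},$$

as is known for preconditioned Toeplitz matrices [23].

Next,

$$\sum_k\psi_0(a_k)=\tfrac12\ln\det\big(\Gamma+\tfrac14\delta\beta^2K\big)-\tfrac12\ln\det\Gamma.$$

The second statement thus gives, for $\psi=\psi_0$,

$$\frac1n\sum_k\psi(a_k)\longrightarrow\frac1\pi\int_0^\pi\psi(a(\omega))\,d\omega.\tag{D1}$$

Combined with weak convergence, this makes the nonnegative function $\psi_0$ uniformly integrable under the empirical distributions. Equation (D1) therefore holds for every continuous $\psi$ with $0\le\psi\le\psi_0$. This includes every $\psi_\rho$, since $b_\rho(a)\le a^2$, and every $\chi_s$, since $0\le\chi_s\le\psi_1$.

Because $-\ln\Phi(-\sqrt{2x})=x+O(\ln(2+x))$, Eq. (7) now gives

$$e_\rho=\frac1\pi\int_0^\pi\psi_\rho(a(\omega))\,d\omega.\tag{D2}$$

For arbitrary couplings, Eq. (11) makes the remainder in Eq. (C1) $O(\sqrt n\ln n)=o(n)$. When $a_1\le1$, we simply have $\varepsilon_{\rm all}=1/2$ and $\mathcal E_{\rm all}=0$. Concave functions on $[0,1]$ that converge pointwise to a continuous limit converge uniformly, so the maximum over $s$ commutes with the limit. Hence

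$$e_{\rm all}=\max_{0\le s\le1}\frac1\pi\int_0^\pi\chi_s(a(\omega))\,d\omega.\tag{D3}$$

### 3. The surviving share

If $d\le0$, then $f_x/f_\xi$ is bounded. For fixed $\rho>0$ and small $\delta\beta$, we have $a(\omega)\le\rho$ everywhere, so $e_\rho=0<e_0$.

For $d>0$, substitute $\omega=\omega_*v$ with

$$\omega_*=\left(\frac{C_x\,\delta\beta^2}{4C_\xi}\right)^{1/(2d)}.$$

As $\delta\beta\to0$, we have $a(\omega_*v)\to v^{-d}$. Moreover $a(\omega_*v)\le Cv^{-d}$ on the range of integration, with $C$ independent of $\delta\beta$. For $\rho>0$, the integrand of Eq. (D2) is dominated by $\psi_0(Cv^{-d})\mathbf 1\{Cv^{-d}>\rho\}$, which is integrable. Therefore

$$\frac{\pi e_\rho}{\omega_*}\longrightarrow\int_0^\infty\psi_\rho(v^{-d})\,dv<\infty.\tag{D4}$$

At $\rho=1$ the integral is $-d\int_0^1\ln v\,dv=d$, which proves Eq. (12). The same domination, together with concavity in $s$, gives $\pi e_{\rm all}/\omega_*\to\kappa(d)>0$.

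For $\rho=0$ and $d>1/2$, the function $\psi_0(Cv^{-d})$ is itself integrable. Dominated convergence and integration by parts give

$$\frac{\pi e_0}{\omega_*}\longrightarrow\frac12\int_0^\infty\ln(1+v^{-2d})\,dv=d\int_0^\infty\frac{dv}{1+v^{2d}}=\frac\pi{2\sin(\pi/2d)}.$$

For $0<d\le1/2$ the first integral diverges, so Fatou's lemma gives $e_0/\omega_*\to\infty$. Taking ratios proves Eqs. (13) and (14). It also shows that $e_\rho/e_0\to0$ for every $\rho>0$ when $d\le1/2$.

At $d=1$, the substitution $s=\cos^2\theta$ gives

$$\kappa(1)=\max_{0<\theta<\pi/2}\big(\theta\cot\theta-\cos^2\theta\big)\approx0.355,$$

so the share in Eq. (14) is about $0.23$.

## E. Calibration for the income panel

Reference [4] reports a growth-rate dispersion $\tilde g=0.010$, a Gibrat step $\sigma_g=0.012$, and a deviation step variance $\sigma_\eta^2=5.1\times10^{-4}$. We treat these as the parameters of a Gaussian model and do not reanalyze the data. In particular, $\sigma_\eta^2$ was measured from fitted residuals, and we assume that it describes the true deviations.

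The model has $K=\tilde g^2\mathbf 1\mathbf 1^\top+\sigma_g^2I$ and $\Gamma=\sigma_\eta^2I$. Its drift term places it outside Eq. (10), but Eqs. (3)–(9) apply. With $n=50$,

$$\lambda_1=\frac{n\tilde g^2+\sigma_g^2}{\sigma_\eta^2}\approx10.09,\qquad\lambda_2=\dots=\lambda_{50}=\frac{\sigma_g^2}{\sigma_\eta^2}\approx0.282.$$

This gives $\delta\beta_*\approx0.63$ and, for $m=381$, $2/\sqrt{\langle\mathcal S\rangle}\approx0.021$.

At $\delta\beta=0.05$ we have $a_1\approx0.0794$ and $a_2\approx0.0133$. For $\rho=0.03$, only the first mode contributes. That mode is the total change between the first and last year, so the fit of Sec. B uses only those two years. Here $2m\mathcal E_\rho\approx0.93<1$, and Eq. (7) gives $\varepsilon_\rho>\Phi(-1)$. For $\rho=0.08>a_1$, it gives $\varepsilon_\rho=1/2$ for every $m$.
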